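# A Finite-Population Approach to Learning with Few Missing Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only $k$ of the $d$ attributes of each training example cannot minimize the absolute or hinge loss to arbitrary precision. Bullins, Hazan and Koren (2016) proved this even for $k=d-1$ and asked for the true size of the limit. We determine the minimax excess risk, up to absolute constants, for every $k<d$, every sample size $n\ge d^5$, and attributes in any $\ell_q$ ball with $2\le q\le\infty$. It is

$$
\frac{1}{k(\sqrt\lambda+\lambda)},\qquad \lambda=\min\Big\{\frac{d\log n}{k(d-k)},\ \log\frac{ed}{d-k},\ q\Big\}.
$$

When few attributes are missing, the risk can fall below the order $1/k$ that polynomial approximation suggests, and its limit depends on the geometry. One missing attribute costs $\Theta(1/(d\log d))$ in the cube and $\Theta(1/d)$ in the Euclidean ball. Our main algorithm treats the coordinates of a single example as a finite population, and uses the visible ones to deconvolve the hidden ones.

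## 1 Introduction

*Limited attribute observation* (LAO) models learning problems in which each measurement has a cost, such as diagnosis from a few medical tests per patient (Ben-David and Dichterman 1998; Cesa-Bianchi, Shalev-Shwartz and Shamir 2011; Hazan and Koren 2012).

Formally, fix $q\in[2,\infty]$ and let $1/p+1/q=1$. Examples $(x,y)$ come from an unknown distribution $\mathcal D$, with $x\in\mathbb R^d$ and $\|x\|_q\le1$. The task is to solve

$$
\min_{w\in W}L_{\mathcal D}(w),\qquad L_{\mathcal D}(w)=\mathbb E\,\ell(w\cdot x,y),\qquad W=\{w:\|w\|_p\le2\}.
$$

The main cases are the absolute loss $|s-y|$ with $y\in[-1,1]$ and the hinge loss $(1-ys)_+$ with $y\in\{\pm1\}$. The radius $2$ keeps the hinge loss from being linear.

A learner receives $n$ independent examples. It sees all labels, adaptively reads at most $k$ attributes of each example, where $1\le k<d$, and outputs $\hat w\in W$. The *minimax excess risk* is

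$$
\mathcal E_n=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \Big(\mathbb E\,L_{\mathcal D}(\hat w)-\min_{w\in W}L_{\mathcal D}(w)\Big),
$$

and the *precision limit* is $\mathcal E_\infty=\lim_n\mathcal E_n$. Throughout, we write

$$
m=d-k,\qquad v=\frac{km}{d},\qquad \lambda_\infty=\min\Big\{\log\frac{ed}{m},\,q\Big\},\qquad \lambda=\min\Big\{\frac{\log n}{v},\,\lambda_\infty\Big\}.
$$

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

**Motivation I: The Price of One Missing Attribute.** Bullins, Hazan and Koren (2016) showed that $\mathcal E_\infty>0$ even when $m=1$. Their upper and lower bounds differ polynomially for the absolute loss and exponentially for the hinge loss (Table 1). They left closing these gaps as an open problem.

A natural guess is $1/k$. A polynomial of degree $k$ in $w\cdot x$ can be estimated without bias from $k$ attributes, and such polynomials approximate both losses to order $1/k$. We will see that this guess is wrong for $m=1$ in the cube.

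**Motivation II: Trading Examples for Attributes.** The limit does not tell us how many examples a given accuracy requires. The answer should reflect that attributes are read without replacement. The variance of a sample total is governed by $v=km/d$, which is much smaller than $k$ when little is hidden. We want a rate that is correct throughout this range.

*Table 1: Bounds on the precision limit when one attribute is missing.*

| Source | Loss | Bound at $k=d-1$ |
|---|---|---|
| Bullins et al. (2016), lower bound | absolute | $\Omega(d^{-3/2})$ for $q=\infty$; $\Omega(d^{-2})$ for $q=2$ |
| Bullins et al. (2016), lower bound | hinge | exponentially small in $d$ |
| Bullins et al. (2016), upper bound | general-purpose | $O(d^{-1/2})$ for $q=2$ |
| This paper | absolute and hinge | $\Theta\big(1/(d\min\{q,\log d\})\big)$ for all $q\in[2,\infty]$ |

**Our Approach.** We expand the loss into frequencies. At frequency $\omega$, we must estimate the product of the $d$ numbers $e^{i\omega w_jx_j}$ when $m$ of them are hidden. Importance sampling does this at low frequencies. At high frequencies, we estimate the mean of these numbers from a pilot sample within the same example, and use it to compensate for the hidden factors. This fails only where the mean is small. An inequality from complex analysis shows that those frequencies carry little of the loss.

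Our contributions are the following:

- We give an algorithm, FullBand, whose excess risk is $O(1/(d\lambda))$ when $\lambda$ is large. A stochastic gradient method, LowPass, is optimal in the remaining cases. Both apply to every convex Lipschitz loss.
- We prove matching lower bounds for the absolute and hinge losses against all adaptive learners.
- We deduce that $\mathcal E_\infty\asymp1/(k\lambda_\infty)$, which settles the open problem. We also determine the order of the logarithm of the sample complexity.

## 2 Related Work

### 2.1 Existing Approaches to LAO

Ben-David and Dichterman (1998) introduced the model. For the squared loss, Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Hazan and Koren (2012) obtain vanishing excess risk from unbiased gradient estimates. Hazan and Koren also treat a smoothed absolute loss, but their attribute budget then holds only in expectation. LowPass shares their scheme of smoothing followed by gradient descent. Like them, it samples coordinates according to the current weights, as in Clarkson, Hazan and Woodruff (2012).

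The closest work is that of Bullins, Hazan and Koren (2016), who impose the budget on every example. Their lower bounds use two distributions that agree on all small sets of attributes but have different minimizers. We use the same principle with different distributions.

### 2.2 Existing Approaches to Deconvolution and Sampling

Tian, Kong and Valiant (2017) and Vinayak et al. (2019) estimate the distribution of the biases of $n$ coins from $k$ tosses each. Their Wasserstein rates, $1/k$ and $1/\sqrt{k\log n}$, have the same form as our formula for $k\le d/2$. Their tosses are conditionally independent, so the regime of few missing attributes has no counterpart there.

High-frequency perturbations are the standard source of lower bounds in deconvolution (Fan 1991). Discarding frequencies at which an estimated characteristic function is small appears in Neumann (1997). Liu, Wu and Mozafari (2019) estimate inner products by sampling the finite list of coordinate products without replacement. Our pilot step applies that technique to the exponentials of the products.

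Distributions with equal $k$-wise marginals are studied by Bogdanov et al. (2016). Truncating a signed measure and then restoring its orthogonality is a familiar step in constructing dual polynomials (Razborov and Sherstov 2010). Lemma 7 uses a continuous step of this kind.

## 3 A Finite-Population Approach to LAO

For the upper bounds, let $\ell(\cdot,y)$ be any convex $1$-Lipschitz function on $[-2,2]$. Extend it to $\mathbb R$ with slope $-1$ on the left and $+1$ on the right. Half of its distributional second derivative is a probability measure $\kappa_y$ on $[-2,2]$. The functions $\ell(s,y)$ and $\int|s-\tau|\,d\kappa_y(\tau)$ have the same derivative in $s$. So replacing $y$ by a draw $\tau\sim\kappa_y$ changes the risk by a constant, and it suffices to minimize

$$
L(w)=\mathbb E|w\cdot x-\tau|,\qquad\text{where } |w\cdot x-\tau|\le4 .
$$

Fejér's identity states that

$$
|t|=4-\int_{\mathbb R}e^{i\omega t}\nu(\omega)\,d\omega\quad\text{for }|t|\le4,\qquad \nu(\omega)=\frac{1-\cos4\omega}{\pi\omega^2}. \tag{1}
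$$

Given $w$, $x$ and $\omega$, put $a_j=e^{i\omega w_jx_j}$. Then $e^{i\omega w\cdot x}=\prod_ja_j$. We regard $a_1,\dots,a_d$ as a population on the unit circle. Reading an attribute reveals one member, and our goal is to estimate the product of all members.

From now on, $n\ge d^5$. We write $\operatorname{sinc}s=(\sin s)/s$.

## 4 LowPass: An Algorithm for Bounded $\lambda$

Set

$$
K=\min\{k,\log n\},\qquad V=\max\{v,K\},\qquad \rho=\frac{24e^5V}{k^2},\qquad \Omega=\sqrt{\frac{K}{40\rho}} .
$$

Then $V\le k$ and $\Omega\le k$. Since $K/V=\min\{1,\lambda\}$, we also have $\Omega\asymp k\sqrt{\min\{1,\lambda\}}$.

Let $Z$ have density proportional to $\operatorname{sinc}^4(z/4)$. Its characteristic function $\psi$ is real and supported on $[-1,1]$. The function $\varphi(t)=\mathbb E|t-Z/\Omega|$ is convex and within $C/\Omega$ of $|t|$. By Fourier inversion,

$$
\varphi'(t)=\frac2\pi\int_0^\Omega\psi(\omega/\Omega)\,\frac{\sin\omega t}{\omega}\,d\omega. \tag{2}
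$$

**Algorithm 1 (LowPass).** Start at $w=0$, and let $\alpha=1/(d\log(1+d)\,n^{0.55})$. For each example $(x,\tau)$:

1. Set $b_j=|w_j|^p/\|w\|_p^p$, or $b_j=1/d$ if $w=0$. Put each $j$ in a set $J$ independently with probability $\sigma_j=b_j/(b_j+\rho)$.
2. Draw $l\in[d]$ uniformly. Draw $\omega\in[0,\Omega]$ with density proportional to $1/(1+\omega)$.
3. If $|J|\ge k$, set $G=0$ and $g=0$. Otherwise read the attributes in $J\cup\{l\}$ and set
$$
Y=e^{-i\omega\tau}\prod_{j\in J}\Big(1+\frac{a_j-1}{\sigma_j}\Big),\quad
G=\frac{2\log(1+\Omega)}{\pi}\,\psi\Big(\frac\omega\Omega\Big)\frac{1+\omega}{\omega}\operatorname{Im}Y,\quad g=d\,G\,x_l\,e_l .
$$
4. Replace $w$ by the Euclidean projection of $w-\alpha g$ onto $W$.

Return the average of the $n$ iterates used in step 1.

**Lemma 1.** *Conditionally on $w,x,\tau$,*
$$
|\mathbb EG-\varphi'(w\cdot x-\tau)|\le C/k,\qquad \mathbb EG^2\le Cn^{1/10}\log^2(1+d).
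$$

**Theorem 1.** *LowPass has expected excess risk at most $C/(k\sqrt{\min\{1,\lambda\}})$.*

## 5 FullBand: An Algorithm for Few Missing Attributes

LowPass ignores all frequencies above $k$. To do better we must use higher frequencies, and which of them are usable depends on the example. In this section $\lambda\ge\lambda_0$, where $\lambda_0$ is a sufficiently large absolute constant. In particular, $d/m\ge e^{\lambda_0-1}$ is large.

### 5.1 A Small-Value Inequality for Finite Populations

We use two classical results.

**Fact 1** (Hoeffding 1963). *The mean of $h$ draws without replacement from a population in $[-1,1]$ differs from the population mean by at least $s$ with probability at most $2e^{-hs^2/2}$.*

**Fact 2** (Garnett 2007, Chapter II). *If an entire function $B$ is bounded on the upper half-plane, then for $y>0$,*
$$
\log|B(iy)|\le\frac1\pi\int_{\mathbb R}\frac{y\log|B(\omega)|}{\omega^2+y^2}\,d\omega .
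$$

Fact 2 limits the set on which the characteristic function of a bounded population can be small.

**Lemma 2.** *Let $z_1,\dots,z_N\in[-a,a]$ and $A(\omega)=\frac1N\sum_je^{i\omega z_j}$. For $0<\beta<1$,*
$$
\int_{\{|A|\le\beta\}}\frac{d\omega}{\omega^2}\le\frac{2\pi a}{\log(1/\beta)} .
$$

The weight $\omega^{-2}$ is the one that appears in (1). This is the source of the logarithmic gain.

### 5.2 The FullBand Algorithm

Set $h=\lfloor d/4\rfloor$, $\eta=e^{-\lambda/40}$ and $M=(40/\eta)^m$. Given $w$, let $I$ consist of the $2h$ indices with the smallest $|w_j|$, with ties broken by index. For a *pilot set* $T\subset I$ of size $h$, put

$$
U=I\setminus T,\qquad \hat A=\frac1h\sum_{j\in T}a_j,\qquad A(\omega)=\frac1{2h}\sum_{j\in I}a_j .
$$

Let $H$ be the set of $m$ hidden indices. If $H\subset U$ and $|\hat A|\ge\eta$, define

$$
Y_{H,T}(\omega)=\binom dm\Big(\prod_{j\notin U}a_j\Big)\,m\hat A^{\,m}\int_0^1r^{m-1}\prod_{j\in U\setminus H}(a_j-r\hat A)\,dr. \tag{3}
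$$

Set $Y_{H,T}(\omega)=0$ if either condition fails or if (3) exceeds $M$ in modulus. This definition uses no attribute in $H$.

**Algorithm 2 (FullBand).**

1. Take a $d^{-2}$-net $\mathcal N\subset W$ in the $\ell_p$ norm, with $|\mathcal N|\le(1+4d^2)^d$.
2. For each example, draw a uniform $m$-subset $H\subset[d]$ and read the other $k$ attributes.
3. For each example and each $w\in\mathcal N$, compute
$$
\hat\ell(w)=4-\operatorname{Re}\int_{\mathbb R}e^{-i\omega\tau}\,\mathbb E_T[Y_{H,T}(\omega)]\,\nu(\omega)\,d\omega,
$$
where $\mathbb E_T$ averages over all pilot sets.
4. Return the $w\in\mathcal N$ with the smallest average of $\hat\ell(w)$.

**Lemma 3.** *For all $w$, $x$ and $\omega$,*
$$
\big|\mathbb E_{H,T}Y_{H,T}(\omega)-e^{i\omega w\cdot x}\big|\le\mathbf 1\{|A(\omega)|\le2\eta\}+9e^{-\sqrt d}.
$$

Lemmas 2 and 3 give the guarantee for the algorithm.

**Theorem 2.** *If $\lambda\ge\lambda_0$, FullBand has expected excess risk at most $C/(d\lambda)$.*

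## 6 Matching Lower Bounds

In this section the loss is the absolute loss or the hinge loss. For $u\in\mathbb R^N$ write $S=\sum_ju_j$. If $u$ has law $P$, let $P^-$ be the law of $-u$. We first show that it suffices to conceal the sign of the median of $S$.

**Lemma 4.** *Let $k<N\le d$ and $\Delta,c_0>0$. Let $P$ be an exchangeable law on $\{u\in\mathbb R^N:\|u\|_q\le RN^{1/q}\}$ with $P(S>\Delta)\ge\frac12+c_0$. Suppose the laws of $(u_1,\dots,u_k)$ under $P$ and $P^-$ are within total variation distance $1/(2n)$. Then*
$$
\mathcal E_n\ge \frac{c_0^2\,\Delta}{48RN}.
$$

To construct $P$, fix a smooth probability density $\beta$ supported on $[1,2]$, and put

$$
\zeta(s)=\int\beta(\omega)\sin(\omega s)\,d\omega,\qquad \gamma=\frac{1}{20\big(1+\int_0^\infty s|\zeta(s)|\,ds\big)} .
$$

For a signed or complex measure $\mu$, let $\|\mu\|$ be the total mass of $|\mu|$, and let $\mu_{[k]}$ be its marginal on the first $k$ coordinates. Call $\mu$ *odd* if the map $u\mapsto-u$ sends it to $-\mu$.

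**Lemma 5.** *Let $u_1,\dots,u_N$ be independent with an even density $f$. Suppose the density $g$ of $S$ and a number $\Omega>0$ satisfy*
$$
g(0)(1-\gamma\Omega|s|)\le g(s)\le g(0)\quad\text{for all }s. \tag{4}
$$
*Define*
$$
\mu_0(du)=\frac{\Omega}{g(0)}\,\zeta(\Omega S)\prod_jf(u_j)\,du .
$$
*Let $\mu$ be an odd, exchangeable signed measure with $\|\mu-\mu_0\|\le1/20$. Then $P=2\mu^+/\|\mu\|$ is an exchangeable law with $P(S>\gamma/\Omega)\ge\frac12+c_0$, for an absolute constant $c_0>0$. The $k$-marginals of $P$ and $P^-$ are within total variation distance $2\|\mu_{[k]}\|$.*

We apply this lemma twice: first with $f$ compactly supported, and then with its Fourier transform compactly supported.

**Lemma 6.** *Let $\lambda_1=\min\{(\log n)/v,\ \log(ed/m)\}$. Then $\mathcal E_n\ge c/(k(\sqrt{\lambda_1}+\lambda_1))$.*

**Lemma 7.** *If $q<\infty$, then $\mathcal E_n\ge c/(kq)$.*

Together with the two algorithms, these lemmas give our main result.

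**Theorem 3.** *Let $1\le k<d$, $q\in[2,\infty]$ and $n\ge d^5$. For the absolute loss and for the hinge loss,*
$$
\mathcal E_n\asymp\frac{1}{k(\sqrt\lambda+\lambda)} .
$$
*The upper bound holds for every convex $1$-Lipschitz loss.*

**Corollary 1.** *For both losses, the precision limit is*
$$
\mathcal E_\infty\asymp\frac1{k\,\min\{q,\ \log(ed/(d-k))\}} .
$$

**Corollary 2.** *Let $n(\varepsilon)$ be the least $n\ge d^5$ with $\mathcal E_n\le\varepsilon$. If $\varepsilon\ge C/(k\lambda_\infty)$, then*
$$
\log n(\varepsilon)\asymp\log d+\frac{k(d-k)}{d}\,\min\Big\{\frac1{(k\varepsilon)^2},\ \frac1{k\varepsilon}\Big\}.
$$

**Remark 1.** For $m\le d/2$, Theorem 3 describes three phases as $n$ grows:

$$
\mathcal E_n\asymp\frac1d\times
\begin{cases}
\sqrt{m/\log n}, & \log n\le m,\\
m/\log n, & m\le\log n\le m\lambda_\infty,\\
1/\lambda_\infty, & \log n\ge m\lambda_\infty .
\end{cases}
$$

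The middle phase spans more than a constant factor only when both $d/m$ and $q$ are large. For constant $m$, polynomially many examples reach the precision limit up to a constant factor.

## 7 Conclusion

We determined the minimax excess risk of linear prediction under the absolute and hinge losses for every attribute budget, every $\ell_q$ geometry from the Euclidean ball to the cube, and all $n\ge d^5$. This closes the gaps left by Bullins, Hazan and Koren.

As in their work, the lower bounds concern learners that output a linear predictor. FullBand searches an exponentially large net, and we do not know whether its rate can be attained in polynomial time. The exact rate for $n<d^5$ is not addressed here.

## References

- Ben-David, S., and Dichterman, E. 1998. Learning with restricted focus of attention. *JCSS* 56(3).
- Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
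- Bullins, B.; Hazan, E.; and Koren, T. 2016. The limits of learning with missing data. *NIPS*.
- Cesa-Bianchi, N.; Shalev-Shwartz, S.; and Shamir, O. 2011. Efficient learning with partially observed attributes. *JMLR* 12.
- Clarkson, K.; Hazan, E.; and Woodruff, D. 2012. Sublinear optimization for machine learning. *JACM* 59(5).
- Fan, J. 1991. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19(3).
- Garnett, J. 2007. *Bounded Analytic Functions*. Springer.
- Hazan, E., and Koren, T. 2012. Linear regression with limited observation. *ICML*.
- Hensley, D. 1980. Slicing convex bodies: bounds for slice area in terms of the body's covariance. *Proc. AMS* 79(4).
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- Liu, R.; Wu, T.; and Mozafari, B. 2019. A bandit approach to maximum inner product search. *AAAI*.
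- Neumann, M. 1997. On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* 7.
- Razborov, A., and Sherstov, A. 2010. The sign-rank of AC⁰. *SIAM J. Comput.* 39(5).
- Tian, K.; Kong, W.; and Valiant, G. 2017. Learning populations of parameters. *NIPS*.
- Vinayak, R. K.; Kong, W.; Valiant, G.; and Kakade, S. 2019. Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A. Detailed Proofs

### Proof of Lemma 1

Let $t=w\cdot x-\tau$. Define $Y$ by the formula in step 3 for every $J$, and let $\tilde G$ be the corresponding value of $G$. Thus $G=\tilde G\,\mathbf 1\{|J|<k\}$.

*Moments.* Indices with $b_j=0$ have $a_j=1$ and can be omitted. For $w\ne0$, Hölder's inequality with $(2-p)/p+2/q=1$ gives

$$
\sum_j\frac{w_j^2x_j^2}{b_j}=\|w\|_p^p\sum_j|w_j|^{2-p}x_j^2\le\|w\|_p^2\|x\|_q^2\le4 .
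$$

For $w=0$ the left side is zero. By independence, $\mathbb E_JY=e^{i\omega t}$ and

$$
\mathbb E_J|Y|^2=\prod_j\Big(1+\frac{\rho|a_j-1|^2}{b_j}\Big)\le e^{4\rho\omega^2}\le e^{K/10}.
$$

We also have

$$
\mathbb E_J(\operatorname{Im}Y)^2\le\sin^2(\omega t)+\mathbb E_J|Y|^2-1\le16\omega^2+4\rho\omega^2e^{K/10}.
$$

Since $\rho\le24e^5$, these bounds give $\mathbb E_J(\operatorname{Im}Y)^2\le C\min\{1,\omega^2\}e^{K/10}$. Averaging over $\omega$ and using (2),

$$
\mathbb E\tilde G=\varphi'(t),\qquad \mathbb E\tilde G^2\le Ce^{K/10}\log^2(1+k).
$$

This proves the second claim.

*The budget.* We show that $\Pr(|J|\ge k)\le e^{-4V}$. Concavity gives $\mathbb E|J|\le d/(1+d\rho)$.

If $V\ge k/24$, then $\mathbb E|J|\le1/\rho\le ke^{-5}$. Hence $\Pr(|J|\ge k)\le(\mathbb E|J|)^k/k!\le e^{-4k}\le e^{-4V}$.

If $V<k/24$, then $m/d<1/24$, so $m\le2v\le2V$. The count $X=d-|J|$ is a sum of independent indicators with $\mathbb EX\ge\frac12\min\{d,d^2\rho\}\ge12V$. Therefore

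$$
\Pr(X\le m)\le e^m\,\mathbb Ee^{-X}\le e^{m-\mathbb EX/2}\le e^{-4V}.
$$

*The bias.* By Cauchy–Schwarz,

$$
|\mathbb EG-\mathbb E\tilde G|\le C\log(1+k)\,e^{K/20-2V}\le C\sqrt k\,e^{-3K/2}\le C/k,
$$

where the last step uses $e^{-K}\le1/k$. ∎

### Proof of Theorem 1

Let $\tilde L(w)=\mathbb E\varphi(w\cdot x-\tau)$, and let $w^*$ minimize $L$ on $W$. The index $l$ is independent of $G$, and $|(w-w^*)\cdot x|\le4$. By Lemma 1 and convexity,

$$
\mathbb E[g\cdot(w-w^*)\mid w]\ge\tilde L(w)-\tilde L(w^*)-C/k,\qquad \mathbb E\|g\|_2^2\le Cd^2n^{1/10}\log^2(1+d).
$$

Since $\|w^*\|_2\le2$, the projected gradient inequality (Zinkevich 2003) gives

$$
\sum_{s=1}^ng^{(s)}\cdot(w^{(s)}-w^*)\le\frac2\alpha+\frac\alpha2\sum_{s=1}^n\|g^{(s)}\|_2^2 .
$$

Take expectations, divide by $n$ and apply Jensen's inequality. The expected excess of $\tilde L$ over $\tilde L(w^*)$ is at most $C/k+Cd\log(1+d)\,n^{-0.45}$. This is at most $C/k$ because $n\ge d^5$. Passing from $\tilde L$ to $L$ adds $C/\Omega$. ∎

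### Proof of Lemma 2

The entire function $B(s)=e^{ias}A(s)$ has modulus at most $1$ on the closed upper half-plane, and $B(iy)\ge e^{-2ay}$. By Fact 2,

$$
\int_{\mathbb R}\frac{\log(1/|A(\omega)|)}{\omega^2+y^2}\,d\omega\le2\pi a .
$$

The integrand is nonnegative. Restrict the integral to $\{|A|\le\beta\}$ and let $y\downarrow0$. ∎

### Proof of Lemma 3

Put $b=d/m$, so that $\lambda\le\log(eb)$ and $\eta\ge(eb)^{-1/40}$. For large $\lambda_0$ we have $h\ge d/5$ and $m\le h\eta/8$. We also have $m\lambda\le2v\lambda\le2\log n$, and thus

$$
M\le e^{m\lambda/20}\le\min\{n^{1/10},(eb)^m\}. \tag{5}
$$

Call $T$ *good* if $|\hat A-A(\omega)|\le\eta/8$. Applying Fact 1 to real and imaginary parts, $T$ fails to be good with probability at most $4e^{-h\eta^2/256}$. For such $T$, the error $|\mathbb E_HY_{H,T}-e^{i\omega w\cdot x}|$ is at most $M+1$.

If $T$ is good and $|\hat A|<\eta$, the error is $1$ and $|A(\omega)|\le2\eta$.

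Now let $T$ be good with $|\hat A|\ge\eta$. The mean of $a_j$ over $U$ is $2A(\omega)-\hat A$, which is within $|\hat A|/4$ of $\hat A$. For every $H\subset U$ with $|H|\le m$, it follows that

$$
\sum_{j\in U\setminus H}\operatorname{Re}\big(a_j\overline{\hat A}\big)\ge\tfrac34h|\hat A|^2-m|\hat A|\ge\tfrac58h|\hat A|^2 .
$$

So for $0\le r\le1$,

$$
\sum_{j\in U\setminus H}\big(|a_j-r\hat A|^2-1\big)\le hr^2|\hat A|^2-\tfrac54hr|\hat A|^2\le-\tfrac14hr|\hat A|^2 .
$$

Using $s\le e^{s-1}$, we obtain

$$
\prod_{j\in U\setminus H}|a_j-r\hat A|\le e^{-hr|\hat A|^2/8}. \tag{6}
$$

The modulus of (3) is therefore at most

$$
\binom dm|\hat A|^m\,m!\,\Big(\frac8{h|\hat A|^2}\Big)^m\le\Big(\frac{8d}{h\eta}\Big)^m\le M,
$$

so the cutoff at $M$ has no effect.

Expand the polynomial $r\mapsto\prod_{j\in U}(a_j-r\hat A)$ about $r=1$ and evaluate it at $r=0$. Taylor's formula with integral remainder gives

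$$
\prod_{j\in U}a_j=\sum_{\substack{H\subset U\\|H|<m}}\hat A^{|H|}\prod_{j\in U\setminus H}(a_j-\hat A)+\sum_{\substack{H\subset U\\|H|=m}}m\hat A^{\,m}\int_0^1r^{m-1}\prod_{j\in U\setminus H}(a_j-r\hat A)\,dr .
$$

After multiplication by $\prod_{j\notin U}a_j$, the left side is $e^{i\omega w\cdot x}$ and the second sum is $\mathbb E_HY_{H,T}$. By (6), the first sum has modulus at most $(eb)^me^{-h\eta^2/8}$.

Combine the three cases and use (5). The total error is at most the stated indicator plus

$$
9(eb)^me^{-h\eta^2/256}\le9\exp\Big(d\Big[\frac{\log(eb)}b-\frac{(eb)^{-1/20}}{1280}\Big]\Big).
$$

For large $\lambda_0$, the bracket is at most $-b^{-1/2}\le-d^{-1/2}$. ∎

### Proof of Theorem 2

Fix $w$, $x$ and $\tau$. Each $j\in I$ satisfies $|w_j|\le2(2/d)^{1/p}$, since at least $d/2$ weights are as large in absolute value. At most $e^{-q}d/3\le2he^{-q}$ indices have $|x_j|>e(3/d)^{1/q}$, and there are none if $q=\infty$. All other $j\in I$ satisfy $|w_jx_j|\le6e/d$.

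Define $\tilde A$ like $A$, with the exceptional products $w_jx_j$ replaced by $0$. Then $|A-\tilde A|\le2e^{-q}\le2e^{-\lambda}\le\eta$.

Now $\nu(\omega)\le2/(\pi\omega^2)$ and $\int\nu=4$. By (1), Lemma 3 and Lemma 2,

$$
\big|\mathbb E_H\hat\ell(w)-|w\cdot x-\tau|\big|\le\frac2\pi\int_{\{|\tilde A|\le3\eta\}}\frac{d\omega}{\omega^2}+36e^{-\sqrt d}\le\frac C{d\lambda}.
$$

Here we used $\lambda_0\le\lambda\le\log(ed)$.

For each $w$, the $n$ estimates are independent and bounded by $8M$. By Hoeffding's maximal inequality and (5), the expected largest deviation of an average from its mean, over $w\in\mathcal N$, is at most

$$
8M\sqrt{\frac{2\log(2|\mathcal N|)}n}\le Cn^{-2/5}\sqrt{d\log d}\le\frac C{d\lambda}.
$$

Minimizing the estimated risk loses at most twice the sum of the bias and this deviation. The net loses a further $d^{-2}$, since $L$ is $1$-Lipschitz in the $\ell_p$ norm. ∎

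### Proof of Lemma 4

Let $\kappa=c_0/4\le1/8$. Draw $u$ from $P$ or from $P^-$. Set

$$
x_j=N^{-1/q}\Big(\frac34+\frac{\kappa u_j}R\Big)\quad(j\le N),\qquad x_j=0\quad(j>N).
$$

Then $\|x\|_q\le1$. Since $|S|\le RN$, the variable $X=\frac34+\kappa S/(RN)$ is within $\kappa$ of $\frac34$.

*Reduction to one dimension.* For $w\in W$ let $t(w)=N^{-1/q}\sum_{j\le N}w_j\in[-2,2]$. Our labels will be independent of $x$. By exchangeability and convexity, averaging the first $N$ coordinates of $w$ does not increase the risk. The averaged vector predicts $t(w)X$. Every $t\in[-2,2]$ is realized by such a vector in $W$.

*Absolute loss.* Take $y=1$, so the one-dimensional risk is $r(t)=\mathbb E|tX-1|$. Put

$$
\delta=\frac{\kappa\Delta}{RN}\le\kappa,\qquad t_0=\frac43,\qquad t_\pm=\frac1{3/4\pm\delta}.
$$

Then $t_\pm\in[1,2]$ and $|t_\pm-t_0|\ge\delta$.

For $t\ge t_+$, the event $S>\Delta$ implies $tX>1$. So under $P$, for almost every such $t$,

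$$
r'(t)=\mathbb E[X\operatorname{sign}(tX-1)]\ge\tfrac34\cdot2c_0-\kappa\ge c_0 .
$$

Hence every $w$ with $t(w)\ge t_0$ has excess risk at least $c_0\delta$ under $P$. In the same way, $r'(t)\le-c_0$ for almost every $t\le t_-$ under $P^-$. So every $w$ with $t(w)\le t_0$ has excess risk at least $c_0\delta$ under $P^-$.

*Hinge loss.* Take $y=1$ with probability $2/3$ and $y=-1$ otherwise. The mean loss of a prediction $s$ is

$$
\tfrac23(1-s)_++\tfrac13(1+s)_+\ge\tfrac23+\tfrac13|s-1|,
$$

with equality for $s\ge-1$. The comparators $t_\pm$ make positive predictions, so the same conclusions hold with $c_0\delta/3$.

*Adaptive queries.* Fix the learner's randomness and the labels. We may assume that it reads exactly $k$ distinct coordinates in $[N]$ of each example. Partition the possible answer sequences according to the query sequence they induce. On each cell, exchangeability and independence let us replace the queried coordinates of each example by its first $k$ coordinates without changing probabilities.

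The output can thus be simulated, in the same way under both hypotheses, from the first $k$ coordinates of the $n$ examples. Its two laws are within total variation distance $1/2$. Under one of the hypotheses, $t(\hat w)$ falls on the wrong side of $t_0$ with probability at least $1/4$. Therefore $\mathcal E_n\ge c_0\delta/12$. ∎

### Proof of Lemma 5

The function $\zeta$ is odd, rapidly decreasing and bounded by $1$. By the Riemann–Lebesgue lemma, $\int_0^\infty\zeta=\int\beta(\omega)\,\omega^{-1}d\omega\ge1/2$. From (4),

$$
\mu_0(\Omega S>\gamma)=\int_\gamma^\infty\zeta(s)\frac{g(s/\Omega)}{g(0)}\,ds\ge\frac12-\gamma-\gamma\int_0^\infty s|\zeta(s)|\,ds=\frac9{20}.
$$

Similarly, $|\mu_0|(|\Omega S|\le\gamma)\le2\gamma\le1/10$ and $\|\mu_0\|\le\|\zeta\|_1$. Since $\mu$ is odd and within $1/20$ of $\mu_0$,

$$
\mu(\Omega S>\gamma)\ge\tfrac25,\qquad|\mu|(|\Omega S|\le\gamma)\le\tfrac3{20},\qquad\tfrac45\le\|\mu\|\le\|\zeta\|_1+1 .
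$$

Reflection exchanges the positive and negative parts of $\mu$. So $P$ is a probability law and $P-P^-=2\mu/\|\mu\|$, which gives the claim about marginals. Finally,

$$
2P(\Omega S>\gamma)-1=\frac2{\|\mu\|}\Big(\mu(\Omega S>\gamma)-\mu^+(|\Omega S|\le\gamma)\Big)\ge\frac1{2(\|\zeta\|_1+1)} .\qquad∎
$$

### Proof of Lemma 6

We use two standard estimates, here and in the next proof. The first is

$$
|\operatorname{sinc}s|\le(1+s^2/3)^{-1/2}. \tag{7}
$$

For $0<|s|<\pi$ this follows from $1/\sin^2s\ge1/s^2+1/3$, and for $|s|\ge\pi$ from $|\sin s|\le1$.

The second concerns a density $g$ with variance $\sigma^2$ and maximum $g(0)$. It satisfies $g(0)\ge1/(\sqrt{12}\,\sigma)$. If it is even and log-concave, then also $g(0)\le1/(\sqrt2\,\sigma)$ (Hensley 1980).

*Parameters.* Let $m'=\min\{k,m\}\ge v$ and $N=k+m'\le2k$. Put $D=m'\log(eN/m')$. Then

$$
\log(eN)\le D\le2m'\log(ed/m).
$$

The first inequality holds because $s\log(eN/s)$ increases on $[1,N]$. For the second, either $(N,m')=(d,m)$, or $\log(eN/m')=\log(2e)<2$.

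For a large absolute constant $C_1$, set

$$
\Lambda=C_1\lambda_1,\qquad r=\lceil\Lambda\rceil,\qquad\Omega=\sqrt{21r\Lambda}\le C(\sqrt{\lambda_1}+\lambda_1).
$$

Note that $\Lambda m'\ge C_1\min\{\log n,D/2\}\ge C_1/2$.

Let $f$ be the density of the average of $r$ independent uniform variables on $[-1,1]$. Its characteristic function is $\hat f(\omega)=\operatorname{sinc}^r(\omega/r)$. By (7) and the inequality $1+7s\ge e^{2s}$ on $[0,1]$,

$$
|\hat f(\omega)|\le(1+7\Lambda/r)^{-r/2}\le e^{-\Lambda}\quad\text{for }\omega\ge\Omega. \tag{8}
$$

*Condition (4).* The density $g$ of $S$ is a convolution of uniform densities, so it is even and log-concave. Its variance is $\sigma^2=N/(3r)$, and thus $\Omega\sigma=\sqrt{7\Lambda N}$. A log-concave density has a nondecreasing hazard rate. Hence, for $s\ge0$,

$$
g(0)\ge g(s)\ge2g(0)\Pr(S>s)\ge g(0)(1-2g(0)s).
$$

For large $C_1$ we have $2g(0)\le\sqrt2/\sigma\le\gamma\Omega$, which proves (4). We also record that

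$$
\varepsilon_0:=\frac\Omega{g(0)}e^{-\Lambda m'}\le\sqrt{84\Lambda N}\,e^{-\Lambda m'}\le10\sqrt N\,e^{-\Lambda m'/2}.
$$

*Case $\lambda_1=(\log n)/v$.* Take $\mu=\mu_0$. Integrating $m'$ coordinates out of $e^{i\omega S}$ produces the factor $\hat f(\omega)^{m'}$. The function $\zeta(\Omega S)$ is an average of $\operatorname{Im}e^{i\omega S}$ over $\omega\in[\Omega,2\Omega]$. So (8) gives

$$
\|\mu_{[k]}\|\le\varepsilon_0\le10\,n^{(1-C_1)/2}\le\frac1{4n}.
$$

*Case $\lambda_1=\log(ed/m)$.* In $L^2(f^{\otimes N})$, let $\Pi$ be the orthogonal projection onto sums of functions of at most $k$ coordinates. Define $\mu$ like $\mu_0$, with $\zeta(\Omega S)$ replaced by $\zeta(\Omega S)-\Pi[\zeta(\Omega S)]$. Then $\mu_{[k]}=0$. The measure $\mu$ is odd and exchangeable, because $\Pi$ commutes with reflection and with permutations.

For $\omega\ge\Omega$ put $\alpha=\hat f(\omega)$. The expansion

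$$
e^{i\omega S}=\sum_{J\subset[N]}\alpha^{N-|J|}\prod_{j\in J}(e^{i\omega u_j}-\alpha)
$$

is orthogonal, and $\Pi$ keeps exactly the terms with $|J|\le k$. Therefore

$$
\|\Pi e^{i\omega S}\|_2^2=\Pr\big(\mathrm{Bin}(N,\alpha^2)\ge m'\big)\le\binom N{m'}\alpha^{2m'}\le e^{D-2\Lambda m'}.
$$

Average over $\omega$ and bound the $L^1$ norm by the $L^2$ norm. For large $C_1$, this gives

$$
\|\mu-\mu_0\|\le\varepsilon_0e^{D/2}\le10e^{D-C_1D/4}\le1/20 .
$$

In both cases $\mu$ is supported on $[-1,1]^N$. Lemmas 5 and 4, with $R=1$ and $\Delta=\gamma/\Omega$, give $\mathcal E_n\ge c/(N\Omega)$, as required. ∎

### Proof of Lemma 7

Let $N=k+1$. Let $Q\le2q$ be the least even integer with $Q\ge q$, and put $r=4Q+2$.

*The base law.* Take $f(u)$ proportional to $\operatorname{sinc}^r(u/r)$. Its characteristic function $\hat f$ is a multiple of an $r$-fold convolution of uniform densities on $[-1/r,1/r]$. So $\hat f$ is nonnegative and supported on $[-1,1]$.

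The normalizing integral of $f$ is at least $1$. By (7),

$$
\mathbb Eu^{4Q}\le(\sqrt3r)^{4Q}\int_{\mathbb R}\frac{du}{1+u^2/(3r^2)}\le(C_2Q)^{4Q}
$$

for an absolute constant $C_2$. Put $\xi(u)=(u/(C_2Q))^Q\ge0$, so that $\mathbb E\xi^4\le1$.

Differentiating $\hat f$ shows that $\mathbb E[\xi^je^{i\omega u}]=0$ for $0\le j\le3$ and $\omega>1$. Taylor's formula in $\theta$ then gives, for $\omega>1$,

$$
F(\omega,\theta):=\mathbb Ee^{i\omega u+i\theta\xi(u)},\qquad|F(\omega,\theta)|\le\min\{1,\theta^4\}\le\min\{\theta^2,\theta^4\}. \tag{9}
$$

The density of $S$ is $g(s)=\frac1{2\pi}\int_{-1}^1\hat f(\omega)^N\cos(\omega s)\,d\omega$. Thus $g(0)(1-|s|)\le g(s)\le g(0)$, and (4) holds with $\Omega=1/\gamma>1$. Since $\operatorname{Var}S\le N(C_2Q)^2$,

$$
\Gamma:=\Omega/g(0)\le CQ\sqrt N .
$$

The resulting measure $\mu_0$ has unbounded support. We will truncate it and then correct its marginals.

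*Truncation.* Let $a=C_3Q$ for a large absolute constant $C_3$. Let $Z$ be the sum of $8N$ independent uniform variables on $[-a,a]$, and set $\chi(s)=\Pr(|s-Z|\le16aN)$. Then $\chi(s)=1$ for $|s|\le8aN$, and $\chi(s)=0$ for $|s|\ge24aN$. Moreover $\chi(s)=\int e^{i\theta s}\check\chi(\theta)\,d\theta$, where

$$
\check\chi(\theta)=\frac{\sin(16aN\theta)}{\pi\theta}\operatorname{sinc}^{8N}(a\theta),\qquad|\check\chi(\theta)|\le\frac{(1+a^2\theta^2/3)^{-4N}}{\pi|\theta|}. \tag{10}
$$

Put $\Xi=\sum_j\xi(u_j)$ and $\mu_1=\chi(\Xi)\mu_0$. Under $f^{\otimes N}$, the mean and variance of $\Xi$ are at most $N$. By Chebyshev's inequality,

$$
\|\mu_1-\mu_0\|\le\Gamma\,\Pr(\Xi>8aN)\le\frac\Gamma{a^2N}.
$$

*Correction.* Let $T_j$ push a measure forward under the map that sets $u_j$ to zero. These operators commute. Define

$$
\mu=\prod_{j=1}^N(\mathrm{Id}-T_j)\,\mu_1 .
$$

This measure is odd, exchangeable and supported on $\{\Xi\le24aN\}$. Integrating out $u_N$ annihilates the range of $\mathrm{Id}-T_N$, so $\mu_{[k]}=0$.

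To bound the size of the correction, write

$$
\mu_1=\Gamma\operatorname{Im}\iint\beta(\omega)\check\chi(\theta)\,\varrho_{\omega,\theta}^{\otimes N}\,d\omega\,d\theta,\qquad\varrho_{\omega,\theta}(du)=e^{i\Omega\omega u+i\theta\xi(u)}f(u)\,du .
$$

Each $\varrho=\varrho_{\omega,\theta}$ has norm $1$ and total mass $F=F(\Omega\omega,\theta)$. The correction sends $\varrho^{\otimes N}$ to $(\varrho-F\delta_0)^{\otimes N}$. By (9), the change has norm at most

$$
(1+|F|)^N-1\le N\theta^4(1+\theta^2)^N .
$$

Using (10), $a^2\ge3$ and $N\ge2$, we get

$$
\|\mu-\mu_1\|\le\frac{2\Gamma N}\pi\int_0^\infty\frac{\theta^3\,d\theta}{(1+a^2\theta^2/3)^{3N}}=\frac{9\,\Gamma N}{\pi a^4(3N-1)(3N-2)}\le\frac\Gamma{a^4N}.
$$

Hence $\|\mu-\mu_0\|\le2\Gamma/(a^2N)\le1/20$ for large $C_3$.

*The radius.* On the support of $\mu$,

$$
N^{-1/q}\|u\|_q\le N^{-1/Q}\|u\|_Q\le C_2Q\,(24C_3Q)^{1/Q}\le Cq .
$$

Lemmas 5 and 4, with $R=Cq$ and $\Delta=\gamma^2$, give $\mathcal E_n\ge c/(kq)$. ∎

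### Proof of Theorem 3 and Its Corollaries

The upper bound follows from Theorem 1 when $\lambda<\lambda_0$, and from Theorem 2 when $\lambda\ge\lambda_0$. For the lower bound, note that $\lambda=\min\{\lambda_1,q\}$. Apply Lemma 6 if $\lambda=\lambda_1$, and Lemma 7 otherwise.

Corollary 1 follows by letting $n\to\infty$, since $\lambda_\infty\ge1$.

For Corollary 2, put $s=1/(k\varepsilon)$ and $\Psi(s)=\min\{s,s^2\}$. Scaling $s$ by a constant changes $\Psi(s)$ by at most a constant factor. If $\mathcal E_n\le\varepsilon$, then $\sqrt\lambda+\lambda\ge cs$, so $\log n\ge v\lambda\ge cv\Psi(s)$. Also $\log n\ge5\log d$.

Conversely, let $C$ be the constant in the upper bound of Theorem 3. The assumption on $\varepsilon$ gives $\lambda_\infty\ge Cs\ge\Psi(Cs)$. So every $n\ge d^5$ with $\log n\ge v\Psi(Cs)$ has $\lambda\ge\Psi(Cs)$. Then $\sqrt\lambda+\lambda\ge Cs$, and $\mathcal E_n\le\varepsilon$. ∎
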